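# What the Noise Does Not Pay For: Thompson Sampling in Nonlinear Control and Arthur–Merlin Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

For dynamics that are linear in $p$ known features and perturbed by Gaussian noise, Ren, Zhang, Szepesvári and Dai state that Thompson sampling eventually has regret $\tilde O(Hp\sqrt T)$, whatever the state dimension $d$. We determine how far such a guarantee extends. We first construct a three-step problem on which exact Thompson sampling suffers constant regret per episode for $\tilde\Omega(p^3)$ episodes. With a matching upper bound, we show that for every $d\le p^2$ its worst-case Bayesian regret over $K$ three-step episodes is $\tilde\Theta(\min\{K,\ p\sqrt K+pd\})$. For larger $d$, the answer is governed by communication complexity. Thompson sampling has a regret bound $\mathrm{poly}(p,\log d)\,K^{1-\Omega(1)}$ **if and only if** Gap-Hamming requires polynomial Arthur–Merlin communication. Thus any such bound, however crude, would settle a long-standing question in complexity theory.

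## 1 Introduction

Additive Gaussian noise makes a control problem smooth even when its features and rewards are not. Ren et al. (2022) use this fact to design and analyze SPEDE, a Thompson sampling (TS) algorithm. For the kernelized nonlinear regulator (KNR) with $p$ features, they state a regret of $\tilde O(Hp\sqrt T)$ when the number of steps $T=KH$ is sufficiently large.

The state dimension $d$ is absent from this rate because their Appendix D covers a ball of $p\times d$ matrices as though it had dimension $p$. With the correct count, their theorem gives $\tilde O(Hp\sqrt{dT})$. Still, the stated rate is plausible. The reward is fixed and known, so a learner may not need to estimate all $pd$ parameters. We therefore ask:

> *How long must Thompson sampling run before the **state dimension** stops mattering?*

Two obstacles stand in the way of an answer.

**i)** A lower bound must defeat an algorithm with the correct prior, exact inference and exact planning. It must do so through a single reward function, fixed before any data are seen.

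**ii)** An upper bound must compare the sampled and true models while their transition laws are still almost mutually singular. A simulation lemma based on the distance between those laws says nothing in this regime.

We address both with one observation. An action is a short certificate that a state is valuable in a given model, so a value function acts as an Arthur–Merlin (AM) protocol between the state and the model. A cheap protocol for detecting weak correlation lets a sampled policy notice that the real state did not come from its own model, and give up before exploring (Theorem 1). Conversely, if no cheap protocol exists, TS learns quickly (Theorem 2).

The leading term stated by Ren et al. turns out to be correct. However, as a bound on the regret it fails by a polynomial factor throughout $p^{2+\eta}\le K\le p^{4-\eta}$, for any fixed $\eta>0$. Whether it always takes over after $\mathrm{poly}(p,H,\log d)$ episodes is equivalent to an AM lower bound.

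### 1.1 Related Work

In **online nonlinear control**, Kakade et al. (2020) obtain $\tilde O(H\sqrt{p(p+d+H)T})$ with an optimistic algorithm. For posterior sampling, Osband and Van Roy (2014) give eluder-dimension bounds, Fan and Ming (2021) obtain $\tilde O(H^{3/2}\sqrt{pdT})$ under Gaussian priors, and Flynn et al. (2026) treat Gaussian process priors. Our upper bound holds for every bounded prior and moves all polynomial dependence on $d$ into an additive term. Our lower bound shows that TS must pay this term when $d\le p^2$.

Among **sharp analyses of posterior sampling**, the closest is Goo and Hong (2026), on tabular and linear mixture MDPs. They place a common empirical kernel between the sampled and true models and bound the remaining mismatch by the regret itself. Our upper bound shares this architecture, along with the $(1+1/H)$ recursion of Azar et al. (2017). Their tabular proof controls the mismatch over all functions, whereas our main case needs only one-sided control over unions of a few sets. Russo and Van Roy (2018) give bandits in which TS ignores an informative action because it is never optimal. In our example, almost every sampled policy *intends* to take an informative action.

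**Arthur–Merlin communication** goes back to Babai et al. (1986). Göös et al. (2016) and Gavinsky (2021) discuss the long-standing problem of proving even a superlogarithmic AM lower bound for an explicit function. Without Merlin, Gap-Hamming needs linear communication (Chakrabarti and Regev, 2012), and Hadar et al. (2019) relate it to correlation estimation. We know of no polynomial AM lower bound for it.

## 2 Preliminaries

An *instance* has state space $\mathbb R^d$, a finite action set, horizon $H$ and a fixed initial state $s_0$. The reward $r(s,a)\in[0,1]$ and the feature $\varphi(s,a)\in\mathbb R^p$ are known and measurable. The dynamics are
$$s_{h+1}=\theta^{*\top}\varphi(s_h,a_h)+g_h,\qquad g_h\sim\mathcal N(0,I_d),$$
where $\theta^*\in\mathbb R^{p\times d}$ is drawn from a known prior.

In episode $k$, TS draws $\theta_k$ from the exact posterior. It follows the policy $\pi_k$ that is greedy for the optimal $Q$-function of $\theta_k$. Its Bayesian regret is
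$$\mathrm{BR}(K)=\mathbb E\sum_{k\le K}\big[V_0^*(s_0)-V_0^{\pi_k}(s_0)\big].$$

**Definition (AM complexity).** A *test of cost $B$* on a product set is a union of at most $2^B$ rectangles $X_j\times Y_j$. It *accepts* the pairs it contains. Let $\mathrm{AM}(n)$ be the least integer $B\ge1$ for which some random test of cost $B$ on $\{\pm1\}^n\times\{\pm1\}^n$ accepts

- each pair with $\langle x,y\rangle\ge\sqrt n$ with probability at least $2/3$, and
- each pair with $\langle x,y\rangle\le-\sqrt n$ with probability at most $1/3$.

This promise problem is *Gap-Hamming*. Public coins choose the test, Merlin names a rectangle, and each player checks one side of it. Approximate counting gives $\mathrm{AM}(n)\le6\sqrt n$ (Lemma 1).

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

## 3 Value Functions as Protocols

### 3.1 Key Observation

The optimal value function of a model $\theta$ has the form
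$$V_h^\theta(s)=\max_a\big[r(s,a)+f_\theta(\varphi(s,a))\big].$$
Round $(r(s,a),\varphi(s,a))$ to a *label* $j=(r_j,\varphi_j)$ of $\tilde O(p)$ bits. Up to rounding error,

$$\boxed{\ \{(s,\theta):V_h^\theta(s)>u\}=\bigcup_j\ \{s:\text{some action has label }j\}\times\{\theta:r_j+f_\theta(\varphi_j)>u\}.\ }$$

So every superlevel set is a test of cost $\tilde O(p)$. In the other direction, any test of cost about $p/2$ can be built into a value function, as we show next.

### 3.2 Description of the Hard Instance

Fix integers $n,q,\ell$. Let $\rho=100/\sqrt n$, $D=\lceil n\log n\rceil$ and $R=C\sqrt{\log n}$. Let $\mathcal T=\bigcup_{j\in J}X_j\times Y_j$ be a test on $\{\pm1\}^D\times\{\pm1\}^D$, indexed by $J=\{0,\dots,2^\ell-1\}^q$.

States are $s=(z,u,v)\in\mathbb R\times\mathbb R^D\times\mathbb R^q$, with $s_0=0$ and $H=3$. Features lie in $\mathbb R^q\times\mathbb R\times\mathbb R^q$. The actions are $\mathsf{pull}(i)$ for $i\in[q]$, $\mathsf{prove}(j)$ for $j\in J$, and $\mathsf{quit}$. All features and rewards are zero except as follows.

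| State | Action | Feature | Reward |
|---|---|---|---|
| $s=0$ | $\mathsf{pull}(i)$ | $(e_i,0,0)$ | $0$ |
| $z>R/2$ | $\mathsf{quit}$ | $0$ | $1/2$ |
| $z>R/2$ and $\operatorname{sign}u\in X_j$ | $\mathsf{prove}(j)$ | $(0,1,2^{-\ell}j)/\sqrt{q+1}$ | $0$ |
| $z<-R/2$, $v/R$ rounds to $j\in J$, and $\operatorname{sign}u\in Y_j$ | any | $0$ | $1$ |

The prior draws $y^1,\dots,y^q\in\{\pm1\}^D$ and $I\in[q]$ independently and uniformly. The matrix $\theta$ has the following rows, in order:

- $(R,\rho y^i,0)$ for $i\in[q]$;
- $\sqrt{q+1}\,(-R,Ry^I,0)$;
- $\sqrt{q+1}\,(0,0,2^\ell Re_i)$ for $i\in[q]$.

Thus $\mathsf{pull}(i)$ leads to mean $(R,\rho y^i,0)$, and a valid $\mathsf{prove}(j)$ leads to mean $(-R,Ry^I,Rj)$.

**Remark (Why TS stalls).** Let $\mathcal T$ detect correlation of order $\rho$. Each sampled policy plans to pull its own arm $I$ and prove that the resulting state is correlated with its own $y^I$. Until that arm has been pulled about $n$ times, the real state is too weakly correlated with the sampled vector. No proof exists, so the policy quits. A single valid $\mathsf{prove}$ action would reveal the true $y^I$, but TS does not take one.

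## 4 Theoretical Guarantees

### 4.1 Assumptions

**Assumption 1 (Boundedness).** We have $\|\varphi(s,a)\|_2\le1$ everywhere and $\|\theta^*\|_F\le W$ almost surely, where $W\ge1$.

After rescaling the state, this is the setting with parameters of norm at most one and noise level $\sigma=1/W$. We write $L=\log(4pdWT)$, and $\tilde O$ and $\tilde\Theta$ hide powers of $L$.

### 4.2 Main Results

**Theorem 1 (Regret Lower Bound).** Let $n\ge C$, $1\le q\le n$ and $\ell\ge1$ be integers with $q\ell\ge C\,\mathrm{AM}(n)\log n$. There is an instance with $H=3$, $p=2q+1$, $d\le3n\log n$ and $W\le2^\ell n^2$ on which
$$\mathrm{BR}(K)\ge\tfrac14\min\{K,\ cpn\}\qquad\text{for all }K.$$
In particular, for every large $p$ there is an instance with $H=3$, $d\le p^2$ and $W\le p^4$ on which
$$\mathrm{BR}(K)\ge\tfrac14\min\{K,\ cp^3/\log^2p\}.$$

**Theorem 2 (Regret Upper Bound).** Suppose an integer $n\ge4$ satisfies either
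$$\text{(A)}\ \ n\ge CH^2(p+d)L^2\qquad\text{or}\qquad\text{(B)}\ \ \mathrm{AM}(n)\ge CH^2pL^3\log^2n.$$
Then on every instance,
$$\mathrm{BR}(K)\le C\big(Hp\sqrt T\,L^{3/2}+HpnL\big).$$

*Proof Sketch.* Theorem 1 uses the instance of Section 3.2, with $\mathcal T$ obtained from a Gap-Hamming protocol.

For Theorem 2, we compare both models with a Gaussian kernel centered at the least-squares prediction. Its noise is reduced by the variance of that prediction, as in the unbiased estimator of Kolmogorov (1950). This kernel estimates the mean of any fixed function at a dimension-free rate. If it overestimated some union of label sets by a factor $1+\Omega(1/H)$, we would obtain a protocol contradicting (B). Full proofs are in Appendices B and C. ∎

Let $\mathfrak R(p,d,K)$ be the supremum of $\mathrm{BR}(K)$ over instances with $H=3$ and $W=2d^2$.

**Corollary 3 (Worst-Case Regret).** For all $d\le p^2$,
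$$\mathfrak R(p,d,K)=\tilde\Theta\big(\min\{K,\ p\sqrt K+pd\}\big).$$
Moreover, suppose $\mathrm{AM}(n)=n^{\alpha+o(1)}$ with $\alpha>0$. Then as $p\to\infty$ with $d,K\le p^{O(1)}$,
$$\mathfrak R(p,d,K)=p^{o(1)}\min\big\{K,\ p\sqrt K+p\min\{d,p^{1/\alpha}\}\big\}.$$

**Corollary 4 (Equivalence).** The following are equivalent.

1. For some $c>0$, $\mathrm{AM}(n)\ge n^c$ for all large $n$.
2. For some $C$, every instance satisfies $\mathrm{BR}(K)\le CHp\sqrt T\,L^{3/2}+(2HpL)^C$ for all $K$.
3. For some $C,c>0$, every instance with $H=3$ satisfies $\mathrm{BR}(K)\le(2pL)^CK^{1-c}$ for all $K$.

**Compared with Ren et al. (2022) and Kakade et al. (2020).** Case (A) gives the unconditional bound $\tilde O(Hp\sqrt T+H^3p(p+d))$. This proves the rate stated by Ren et al. for large $T$. When $d\gg p$, it improves the leading term of Kakade et al. by $\sqrt{d/p}$, in the Bayesian setting. On the other hand, for $p\le d\le p^2$, TS does incur regret of order $\sqrt{pdK}$ at $K\approx pd$, up to logarithms.

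**Remark (Small Noise).** Take $q=1$ and $\ell=O(\sqrt n\log n)$ in Theorem 1. With only three features and $\log(1/\sigma)=O(\sqrt{d\log d})$, TS has linear regret for $\Omega(d/\log d)$ episodes. So TS has no sublinear regret bound in terms of $p$, $H$ and $K$ alone.

## 5 Conclusion

At horizon three and polynomially bounded $W$, we have determined the worst-case Bayesian regret of Thompson sampling up to logarithms for $d\le p^2$. For larger $d$, we have expressed it through the AM complexity of Gap-Hamming, which we do not determine. Theorem 1 concerns TS and is not a minimax bound. Its instances use many actions and discontinuous features, both of which Ren et al. allow. Corollary 4 shows that a dimension-free analysis of TS must either restrict the instances or prove an AM lower bound.

## A Background on Arthur–Merlin Protocols

Given $m$ tests of cost $B$, their union has cost $B+\log_2m$. The pairs accepted by at least a given number of them form a test of cost $m(B+1)$. Applying separate maps to the two inputs preserves cost.

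The following two lemmas are routine. The first is approximate counting in the style of Goldwasser and Sipser (1986).

**Lemma 1.** $\mathrm{AM}(n)\le6\sqrt n$.

*Proof.* Let $m=\lceil2\sqrt n\rceil$. Draw independent uniform indices $l_1,\dots,l_m$ and signs $z_1,\dots,z_m$. The rectangle $\{x_{l_i}=z_i=y_{l_i}\text{ for all }i\}$ contains $(x,y)$ with probability $4^{-m}(1+\langle x,y\rangle/n)^m$.

The union of $4^m$ independent such rectangles has cost $2m\le6\sqrt n$. It accepts with probability at least $1-e^{-4}$ if $\langle x,y\rangle\ge\sqrt n$, and at most $e^{-2}$ if $\langle x,y\rangle\le-\sqrt n$. ∎

**Lemma 2.** Let $40/\sqrt n\le\gamma\le1$. For every $D$, there is a random test on $\{\pm1\}^D\times\{\pm1\}^D$ of cost $C\,\mathrm{AM}(n)\log n$ that accepts when $\langle x,y\rangle\ge3\gamma D/4$ and rejects when $\langle x,y\rangle\le\gamma D/4$, with error at most $n^{-4}$.

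*Proof.* Use public coins to form $n$ independent pairs of signs. With probability $1/2$, a pair is $(x_l,y_l)$ for a uniform $l$. Otherwise it is $(1,z)$, where $z$ is a sign of mean $-\gamma/2$.

The new inner product has variance at most $n$. Its mean is at least $5\sqrt n$ in the first case and at most $-5\sqrt n$ in the second. By Chebyshev's inequality, a Gap-Hamming protocol errs with probability at most $1/3+1/16$. Take the majority of $O(\log n)$ independent runs. ∎

## B Proof of Theorem 1

Use the instance of Section 3.2. For large $n$, we have $d=1+D+q\le3n\log n$ and $\|\theta\|_F^2=O(4^\ell n^2\log^2n)\le4^\ell n^4$.

Put $\eta=n^{-4}$ and $\gamma=\mathbb E\operatorname{sign}(\rho+\mathcal N(0,1))$. For large $n$, $\gamma\ge48/\sqrt n$. Draw $\mathcal T$ from Lemma 2, padding it with empty rectangles. We fix its value in Step 3.

By Hoeffding's inequality, a sum of $D$ independent signs deviates from its mean by $\gamma D/8$ in a given direction with probability at most
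$$e^{-\gamma^2D/128}\le\eta.\tag{1}$$
Call a noise vector *small* if all its coordinates are below $R/2$ in absolute value. Choose the constant in $R$ so that this has probability at least $1-\eta$.

**Step 1: optimal policies.** Consider any model in the support of the prior, and a state with $z>R/2$ at step 1. When the next noise vector is small, all signs and roundings are decoded correctly. Therefore:

- $\mathsf{quit}$ has $Q$-value in $[1/2,1/2+\eta]$;
- $\mathsf{prove}(j)$ has $Q$-value in $[1-\eta,1]$ if $(\operatorname{sign}u,y^I)\in X_j\times Y_j$;
- every other action has $Q$-value at most $\eta$.

In particular, the optimal policy quits if $(\operatorname{sign}u,y^I)\notin\mathcal T$.

Let $A_i=\Pr_g[(\operatorname{sign}(\rho y^i+g),y^I)\in\mathcal T]$. At $s_0$, the $Q$-value of $\mathsf{pull}(i)$ is within $3\eta$ of $(1+A_i)/2$. Every other action has $Q$-value at most $2\eta$.

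Call the model *typical* if $A_I\ge0.9$ and $A_i\le0.1$ for all $i\ne I$. A typical model has optimal value at least $0.9$, and its unique optimal first action is $\mathsf{pull}(I)$.

The products $\operatorname{sign}(\rho y^i_l+g_l)\,y^I_l$ have mean $\gamma$ if $i=I$ and mean zero otherwise. By (1) and Lemma 2, $1-A_I$ and each other $A_i$ have mean at most $2\eta$ over $\mathcal T$ and the prior. By Markov's inequality, the model is atypical with probability at most $20q\eta$.

**Step 2: an auxiliary process.** Let $K_0=\lfloor q/(20\rho^2)\rfloor$, so that $cpn\le K_0\le n^2$. Consider a learner that, in each of $K_0$ episodes, samples $(y_k^1,\dots,y_k^q,I_k)$ from its posterior, plays $\mathsf{pull}(I_k)$, and quits twice. Its states and samples do not depend on $\mathcal T$. Each sample is marginally distributed as the prior.

Under this learner's posterior, $I$ and all the signs $y_l^i$ are independent, and $I$ is uniform. The sign $y_l^i$ has mean $\tanh(\rho S_l^i)$, where $S_l^i$ is the sum of the coordinates $u_l$ observed after pulling $i$. In particular, $I_1,I_2,\dots$ are i.i.d. uniform and independent of the true model and the noise.

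Condition on $I_1,\dots,I_k$, and let $m$ be the number of earlier pulls of $i=I_k$. Let $x_k=\operatorname{sign}u$ at step 1 of episode $k$. The products $x_{k,l}\,y^i_{k,l}$ are independent over $l$, with mean
$$\gamma\,\mathbb E\big[y_l^i\tanh(\rho S_l^i)\big]=\gamma\,\mathbb E\tanh^2(\rho S_l^i)\le\gamma\rho^2(m+\rho^2m^2).$$
This is at most $\gamma/8$ when $m\le1/(10\rho^2)$.

The count $m$ is binomial with mean at most $1/(20\rho^2)$. It therefore exceeds $1/(10\rho^2)$ with probability at most $e^{-1/(60\rho^2)}\le\eta$. By (1) and Lemma 2,
$$\Pr\big[(x_k,y_k^{I_k})\in\mathcal T\big]\le3\eta.$$

**Step 3: coupling.** Say that the auxiliary process *fails* if the true model or some sample is atypical, if some noise vector is not small, or if some $(x_k,y_k^{I_k})$ lies in $\mathcal T$. Averaged over $\mathcal T$, failure has probability at most
$$20q\eta(K_0+1)+6\eta K_0=O(1/n).$$
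Fix a test for which this probability is at most $0.01$.

The posterior depends only on the observed features and next states. We can thus couple TS to the auxiliary process until the first failure. Without failure, TS pulls $I_k$, quits, and reaches a state where all actions have zero feature and reward. It observes the same features and states as the auxiliary learner, and earns exactly $1/2$.

In each of the first $K_0$ episodes, the expected regret is therefore at least $0.9\cdot0.99-0.5-3\cdot0.01>1/4$. Later episodes have nonnegative regret. This proves the first claim.

For the second, take $\ell=1$, $q=\lfloor(p-1)/2\rfloor$ and $n=\lfloor cp^2/\log^2p\rfloor$, and apply Lemma 1. Here and below, we may add unused feature and state coordinates. ∎

## C Proof of Theorem 2

Since $\mathrm{BR}(K)\le T$, we may assume $n\le T$. Set
$$\tau=\frac1n,\qquad\delta=\frac1{4T},\qquad\varepsilon=\frac1{16H},\qquad\kappa=2\sqrt{\log(1/\delta)}.$$
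The constant in (A) and (B) is chosen last. Under (B), Lemma 1 shows that $n$ is at least a large constant times $H^2p^2L^2$.

### C.1 Concentration with Reduced Noise

For measurable $U:\mathbb R^d\to[0,1]$ and $0\le t\le1/2$, let $G_tU(y)=\mathbb E\,U(y+\sqrt{1-t}\,g)$. Fix $\mu\in\mathbb R^d$, and let $\xi$ be a standard Brownian motion in $\mathbb R^d$. Then $G_tU(\mu+\xi_t)$ is a martingale. Define
$$F_t(U)=\log\frac{G_tU(\mu+\xi_t)+\delta}{G_0U(\mu)+\delta}.$$
For a finite class $\mathcal U$, let $F_t(\mathcal U)=\max_{U\in\mathcal U}F_t(U)$.

**Lemma 3.** Let $0<\tau'\le1/2$ and $v=\kappa^2\tau'\le1\le\iota$. Each of the following holds for all $t\le\tau'$ with probability at least $1-2e^{-\iota}$.

(a) For a fixed finite class $\mathcal U$, $F_t(\mathcal U)\le\mathbb EF_{\tau'}(\mathcal U)+2\sqrt{v\iota}$.

(b) For a fixed $U$, $|F_t(U)|\le2\sqrt{v\iota}$.

(c) For all $U$ simultaneously, $|F_t(U)|\le2\sqrt{vd}+2\sqrt{v\iota}$.

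*Proof.* The derivative of $G_tU$ in a unit direction $e$ is
$$\mathbb E\big[U(y+\sqrt{1-t}\,g)\langle e,g\rangle\big]/\sqrt{1-t}.$$
Splitting at $|\langle e,g\rangle|=\sqrt{2\log(1/\delta)}$ bounds its absolute value by $\kappa(G_tU(y)+\delta)$. So $\log(G_tU+\delta)$ is $\kappa$-Lipschitz.

Gaussian concentration states that a $\kappa$-Lipschitz function $F$ of $\xi_{\tau'}$ satisfies
$$\log\mathbb Ee^{uF}\le u\,\mathbb EF+u^2v/2\qquad\text{for all real }u\tag{2}$$
(Boucheron et al., 2013, Theorem 5.5).

For (a), $e^{uF_t(\mathcal U)}$ is a submartingale when $u\ge1$. Apply Doob's inequality and (2) with $u=\sqrt{2\iota/v}$. This gives a deviation of at most $\sqrt{2v\iota}$.

For (b), we have $\mathbb Ee^{F_{\tau'}(U)}=1$, so $-v/2\le\mathbb EF_{\tau'}(U)\le0$. The process $e^{-uF_t(U)}$ is also a submartingale, and the same argument applies on both sides.

For (c), that argument gives $\sup_{t\le\tau'}\kappa\|\xi_t\|\le\sqrt{vd}+\sqrt{2v\iota}$. Compare the numerator and denominator in $F_t(U)$ with $G_tU(\mu)+\delta$. The first logarithmic ratio has absolute value at most $\kappa\|\xi_t\|$. Since $G_0U(\mu)=\mathbb EG_tU(\mu+\xi_t)$, the second has absolute value at most $\log\mathbb Ee^{\kappa\|\xi_t\|}\le\sqrt{vd}+v/2$. ∎

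### C.2 From an AM Lower Bound to Unions of Sets

**Lemma 4.** Assume (B). Let $E_1,\dots,E_N\subseteq\mathbb R^d$ be measurable, with $\log N=O(pL)$. Let $\mathcal U$ consist of the indicators of all their unions, including the empty one. Then $\mathbb EF_\tau(\mathcal U)\le\varepsilon/2$.

*Proof.* For $J\subseteq[N]$, let $U_J$ be the indicator of $\bigcup_{j\in J}E_j$. For $y\in\mathbb R^d$, let $J(y)$ attain
$$\Delta(y)=\max_J\big[G_\tau U_J(\mu+\sqrt\tau\,y)-(1+\varepsilon/4)\,G_0U_J(\mu)\big]\ge0.$$
Consider the test $\bigcup_j(E_j-\mu)\times\{y:j\in J(y)\}$, of cost $\log_2N$. Let $A(r)$ be the probability that it accepts a pair of standard Gaussian vectors with cross-covariance $rI_d$. Then
$$\mathbb E\Delta(g)=A(\sqrt\tau)-(1+\varepsilon/4)A(0),\qquad e^{F_\tau(\mathcal U)}\le1+\frac\varepsilon4+\frac{\Delta(\xi_\tau/\sqrt\tau)}\delta.$$
By Jensen's inequality, it suffices to show $\mathbb E\Delta(g)\le\varepsilon\delta/4$.

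Let $S=\lceil\log_2(16\sqrt d/(\varepsilon\delta))\rceil=O(L)$, $\varepsilon'=\varepsilon/(8S)$ and $\zeta=\varepsilon\delta/(16S)$. Write $\bar A(\rho)=\sup_{0\le r\le\rho}A(r)$. We claim that
$$A(\rho)\le(1+\varepsilon')\bar A(\rho/2)+\zeta\qquad\text{for all }0<\rho\le n^{-1/2}.\tag{3}$$
Suppose (3) fails at some $\rho$. We build a protocol for Gap-Hamming.

*Amplification.* Put $a=A(\rho)>\zeta$ and $m=\lceil1/(2a)\rceil$. Apply the test to $m$ independent Gaussian pairs, and accept if any pair is accepted. The acceptance probability at correlation $\rho$ exceeds that at any $r\in[0,\rho/2]$ by at least
$$m\Big(a-\frac a{1+\varepsilon'}\Big)(1-a)^{m-1}\ge\frac{\varepsilon'}8.$$
Now threshold $O(\varepsilon'^{-2}\log n)$ independent repetitions. The resulting test accepts correlation $\rho$ and rejects every correlation in $[0,\rho/2]$, with error at most $1/(10n)$. Its cost is $O(H^2pL^3\log n)$.

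*Reduction.* Given $x,y\in\{\pm1\}^n$, Merlin claims a value $r_0\ge n^{-1/2}$ for $\langle x,y\rangle/n$. There are at most $n$ possible claims. For each $\omega=2^{i-1}\rho$ with $0\le i\le\lfloor\log_2\sqrt n\rfloor$, the players form the unit vectors
$$\big(\sqrt{\omega/n}\;x,\ \sqrt{1-\omega}\;e\big),\qquad\big(\sqrt{\omega/n}\;y,\ \sqrt{1-\omega}\;e'\big).$$
Here $e,e'$ are unit vectors with $\langle e,e'\rangle=(\rho-\omega r_0)/(1-\omega)$. They exist because $\rho,\omega\le1/2$.

Multiplying by independent public Gaussian matrices produces independent Gaussian pairs with correlation
$$\rho-\omega\big(r_0-\langle x,y\rangle/n\big).$$
The players accept if the amplified test accepts for every $\omega$.

If Merlin's claim is true, every correlation equals $\rho$. If $\langle x,y\rangle\le-\sqrt n$, every claim satisfies $r_0-\langle x,y\rangle/n\in[2/\sqrt n,2]$, so some $\omega$ gives a correlation in $[0,\rho/2]$. Union bounds over $\omega$ and over $r_0$, respectively, bound both errors by $1/3$. The total cost is $O(H^2pL^3\log^2n)$, contradicting (B). This proves (3).

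*Iteration.* Inequality (3) also holds with $\bar A(\rho)$ on the left. By Pinsker's inequality, $\bar A(2^{-S})\le A(0)+2^{-S}\sqrt d$. Applying (3) $S$ times gives
$$A(\sqrt\tau)\le(1+\varepsilon')^S\big(A(0)+2^{-S}\sqrt d+S\zeta\big)\le(1+\varepsilon/4)A(0)+\varepsilon\delta/4.\qquad∎$$

### C.3 The Reference Kernel

Fix an episode $k$, and let $(\varphi_i,s_i')$ range over the earlier transitions. Set
$$\lambda=(\delta/W)^2,\qquad\Lambda_k=\lambda I+\sum_i\varphi_i\varphi_i^\top.$$
The eigenvalues of $\Lambda_k$ lie in $[\lambda,2T]$. Round the entries of $\frac32\Lambda_k^{-1}$ to multiples of $1/(4pT)$. This gives a matrix $M$ from a fixed set of size $e^{O(p^2L)}$, with $\Lambda_k^{-1}\preceq M\preceq2\Lambda_k^{-1}$.

For $\varphi=\varphi(s,a)$, let $w=\sqrt{\varphi^\top M\varphi}$. Call $(s,a)$ *known* if $w+\delta\le\sqrt\tau$. With $\beta=C_0H\sqrt p\,L$ for a large constant $C_0$, define
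$$b(s,a)=\begin{cases}\beta(w+\delta)&\text{if }(s,a)\text{ is known},\\ H&\text{otherwise.}\end{cases}$$
Since $\beta\sqrt\tau\le H$ and $\delta\le\sqrt\tau/2$,
$$b\le\min\{H,\ \beta(w+\delta)+4Hnw^2\}.\tag{4}$$

For a known pair, round $\varphi$ to $\bar\varphi$ and $\Lambda_k^{-1}\varphi$ to $\psi$, each within distance $\delta/(2TW)$. Fixed nets of size $e^{O(pL)}$ suffice. Put
$$t=\sum_i(\psi^\top\varphi_i)^2\le(w+\delta)^2,\qquad\hat P(\cdot\mid s,a)=\mathcal N\Big(\sum_i(\psi^\top\varphi_i)s_i',\ (1-t)I_d\Big).$$
This kernel depends only on the history.

Write $P,V^*,Q^*$ for the true kernel and its optimal values, and $P^k,V^k,Q^k$ for those of $\theta_k$. Let $\mathrm{gap}_h=V_h^*-Q_h^*$. Define $Z_H=0$ and
$$Z_h(s)=\min\Big\{H,\ \min_a\big[\mathrm{gap}_h+b+(1+\varepsilon)PZ_{h+1}\big](s,a)\Big\},\qquad U_h=V_h^k-V_h^*+Z_h.$$
The functions $Z_h$ depend only on $\theta^*$ and $M$. Their role is to make $U_h$ nonnegative, so that the one-sided Lemma 4 is enough.

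**Lemma 5.** With probability at least $1-1/T$, the following hold for all $h$ and all known pairs:
$$|(\hat P-P)V_h^*|\le b/4,\qquad|(\hat P-P^k)V_h^k|\le b/4,\tag{5}$$
$$|(\hat P-P)Z_h|\le\varepsilon PZ_h+b/4,\qquad(\hat P-P)U_h^+\le\varepsilon PU_h^++b/4.\tag{6}$$

*Proof.* Condition on $\theta^*$. Fix net points $\psi,\bar\varphi$, and set $\mu=\theta^{*\top}\bar\varphi$.

Each coefficient $\psi^\top\varphi_i$ is determined before its noise $g_i$ is drawn. By the strong Markov property, we can generate $(\psi^\top\varphi_i)g_i$ as the next increment of a Brownian motion, over time $(\psi^\top\varphi_i)^2$. We use fresh noise when the coefficient is zero. Then $\sum_i(\psi^\top\varphi_i)g_i=\xi_t$.

For a known pair that rounds to these net points,
$$\big\|(\Lambda_k-\lambda I)\psi-\bar\varphi\big\|\le\delta/W+\sqrt\lambda\,w\le2\delta/W.$$
So the mean of $\hat P$ is within $2\delta$ of $\mu+\xi_t$. Bounding total variation, every $U$ with values in $[0,1]$ satisfies
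$$|\hat PU-G_tU(\mu+\xi_t)|\le2\delta,\qquad|PU-G_0U(\mu)|\le\delta.\tag{7}$$

*Proof of (5).* Apply Lemma 3(b) to $V_h^*/H$ at each scale $\tau'=4^{-i}\tau\ge\delta^2$, $i\ge0$. Taking $\iota=O(pL)$ permits a union bound over scales, net points and $h$. Use the smallest scale that is at least $(w+\delta)^2$. With (7), this gives
$$|(\hat P-P)V_h^*|=O\big(H\sqrt p\,L(w+\delta)\big),$$
which is at most $b/4$ for large $C_0$. The second inequality follows because $(\text{history},\theta_k)$ and $(\text{history},\theta^*)$ have the same law.

*Proof of (6).* By (7), $F_t(U)\le3\varepsilon/4$ implies
$$(\hat P-P)U\le\varepsilon PU+5\delta.$$
The two-sided bound on $F_t(U)$ implies the two-sided version. Errors of order $H\delta$ are absorbed by $b/4$.

Under (A), Lemma 3(c) with $\iota=O(pL)$ gives $|F_t(U)|\le3\varepsilon/4$ for all $U$ and all net points. This proves (6).

Under (B), take $\iota=O(p^2L)$, which permits a further union bound over $M$. We have $2\kappa\sqrt{\tau\iota}\le\varepsilon/4$. Lemma 3(b), applied to $Z_h/H$, gives the first inequality in (6).

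For the second, let $h<H$. Let $e(s,a)$ be $r(s,a)-V_h^*(s)+Z_h(s)$ rounded to a multiple of $\delta$. The label $(\bar\varphi(s,a),e(s,a))$ takes $e^{O(pL)}$ values. Let $E_j$ be the set of states where some action has label $j$. These sets depend only on $\theta^*$, $M$ and $h$. Lemmas 3(a) and 4 give $F_t\le3\varepsilon/4$ for all their unions.

Now put $f(\varphi)=\mathbb E_gV_{h+1}^k(\theta_k^\top\varphi+g)$. The function
$$\tilde U(s)=\max_a\big[e(s,a)+f(\bar\varphi(s,a))\big]$$
is within $2H\delta$ of $U_h$ and is at most $3H$. Whatever $\theta_k$ is, each set $\{\tilde U>u\}$ is a union of sets $E_j$. Integrating the bound for these sets over $u\in[0,3H]$ completes the proof. ∎

### C.4 Bounding the Regret

Work on the event of Lemma 5.

**Step 1: $U_h\ge0$.** We use backward induction. If $U_{h+1}\ge0$, then at a known pair, (5) and (6) give
$$Q_h^*-Q_h^k\le\hat P(V_{h+1}^*-V_{h+1}^k)+b/2\le\hat PZ_{h+1}+b/2\le(1+\varepsilon)PZ_{h+1}+b.$$
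At other pairs, the resulting bound holds because $b=H$. For every action, $V_h^*-V_h^k\le\mathrm{gap}_h+Q_h^*-Q_h^k$. Also $V_h^*-V_h^k\le H$. Hence $V_h^*-V_h^k\le Z_h$.

**Step 2: one-step error.** Substitute $V^k=V^*+U-Z$, and apply (5) and (6). This gives
$$(P^k-P)V_{h+1}^k\le b+\varepsilon P(U_{h+1}+Z_{h+1}).\tag{8}$$
Again, this is immediate at pairs that are not known.

At the action chosen by $\pi_k$, we have $V_h^k-V_h^*=Q_h^k-Q_h^*-\mathrm{gap}_h$. Combining (8) with the definition of $Z_h$ gives
$$U_h\le2b+(1+\varepsilon)PU_{h+1}+2\varepsilon PZ_{h+1}.\tag{9}$$

**Step 3: one episode.** Let $\mathbf E$ average over the trajectory of $\pi_k$ in the true model. The episode's regret is $R_k=\sum_h\mathbf E\,\mathrm{gap}_h$. Put $B_k=\sum_h\mathbf E\,b(s_h,a_h)$.

Since $(1+\varepsilon)^H\le2$, unrolling the definition of $Z$ and then (9) yields
$$z:=\max_h\mathbf EZ_h(s_h)\le2(R_k+B_k),\qquad\max_h\mathbf EU_h(s_h)\le4B_k+z/4.$$
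Telescoping the Bellman equations and using (8),
$$V_0^k(s_0)-V_0^{\pi_k}(s_0)=\sum_h\mathbf E\,(P^k-P)V_{h+1}^k\le B_k+\frac{4B_k+5z/4}{16}\le2B_k+\frac{R_k}2.$$
Outside the event of Lemma 5, the left side is at most $H$. Its expectation is $\mathbb ER_k$, because $\theta_k$ and $\theta^*$ have the same law. Therefore
$$\mathbb ER_k\le4\,\mathbb EB_k+2H/T.$$

**Step 4: summation.** We use the elliptical potential argument (Abbasi-Yadkori et al., 2011). Let $m_k=\sum_h\|\varphi(s_h^k,a_h^k)\|^2_{\Lambda_k^{-1}}$. Since $\det\Lambda_{k+1}\ge(1+m_k)\det\Lambda_k$,
$$\sum_k\log(1+m_k)=O(pL).$$
Hence $O(pL)$ episodes have $m_k>1$, and each contributes at most $H^2$ to $\sum b$. Over the other episodes, $\sum w^2=O(pL)$. By (4) and the Cauchy–Schwarz inequality,
$$\mathrm{BR}(K)=O\big(\beta\sqrt{TpL}+HnpL+H^2pL\big)=O\big(Hp\sqrt T\,L^{3/2}+HpnL\big).\qquad∎$$

## D Proofs of the Corollaries

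**Proof of Corollary 3.** The upper bounds follow from $\mathrm{BR}(K)\le3K$ and Theorem 2. Use case (A), together with $\min\{K,p^2\}\le p\sqrt K$. For the second claim, also use case (B) with $n=p^{1/\alpha+o(1)}$.

For the term $p\sqrt K$ in the lower bound, we adapt the hypercube argument (Lattimore and Szepesvári, 2020, Theorem 24.1). Let $m=\min\{p,\lfloor\sqrt K\rfloor\}$. Use one state coordinate, with $s_0=0$ and reward $\mathbf 1\{s>0\}$. An action $a\in\{\pm1\}^m$ has feature $a/\sqrt m$ at $s=0$ and feature zero elsewhere. Draw $\theta^*$ uniformly from $\{\pm\sqrt{m/K}\}^m$.

Flipping one sign of $\theta^*$ changes the law of the history by KL divergence at most 2. By the Bretagnolle–Huber inequality, each sign of the action is wrong with probability at least $e^{-2}/4$ in each episode. All means lie in $[-1,1]$, so each wrong sign costs $\Omega(K^{-1/2})$. Thus
$$\mathfrak R(p,d,K)\ge c\min\{K,p\sqrt K\}.$$
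This suffices if $d\le Cp\log(2p)$, which covers bounded $p$ in the first claim.

Otherwise, apply Theorem 1 with $\ell=1$ and $q=\lfloor(p-1)/2\rfloor$. For the first claim, take
$$n=\big\lfloor c\min\{d/\log p,\ p^2/\log^2p\}\big\rfloor.$$
For the second, take $n=\lfloor\min\{cd/\log d,\ p^{1/\alpha-\eta}\}\rfloor$ with $\eta>0$ arbitrarily small. In both cases $q\le n\le d$, where we use $\alpha\le1/2$. Taking the larger of the two lower bounds finishes the proof. ∎

**Proof of Corollary 4.** If statement 1 holds, then (B) holds with $n=\lceil(2HpL)^{C'}\rceil$ for a large constant $C'$. Theorem 2 gives statement 2, which implies statement 3.

Assume statement 3. For large $n$, take $\ell=1$ and $q=\lceil C\,\mathrm{AM}(n)\log n\rceil$. By Lemma 1, $q\le n$. Apply Theorem 1 with $K=\lfloor c'n\rfloor$ for a small constant $c'$. Then $L=O(\log n)$, and
$$K/4\le(2pL)^CK^{1-c}.$$
Hence $p\ge n^{\Omega(1)}$. Since $p=O(\mathrm{AM}(n)\log n)$, statement 1 follows. ∎
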